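# A Short Proof of Hauser's Theorem on Target Maps for Self-Scaled Conic Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted analytic centers for a primal-dual strictly feasible self-scaled conic program are defined by means of a theorem of Hauser: if the target map of a congruent square-root field has a non-singular Jacobian throughout the strictly feasible domain, then it maps this domain diffeomorphically onto the interior of the target cone. This article gives a short, self-contained proof under the same hypotheses. We observe that the preimages of certain order intervals do not depend on the square-root field, and that two scalar inequalities show them to be compact. A single count of preimages then gives both existence and uniqueness of weighted centers. The proof needs no operator estimates, no structure theory of symmetric cones and no existence theorem for the central path. As a supplement, we use degree theory to show that the target map of a congruent field remains surjective when the Jacobian hypothesis is dropped.

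**Key words.** self-scaled cones, interior-point methods, square-root fields, target maps, weighted analytic centers, order intervals.

**AMS subject classification.** Primary: 90C25, 90C51. Secondary: 90C22.

## 1 Introduction

Target-following methods for linear programming steer their iterates by the products $x_is_i$ of the primal and dual variables. This is possible because the products form global coordinates on the strictly feasible domain (see Kojima et al. [7] and Jansen et al. [6]). Hauser [4] carried this idea over to the self-scaled cones of Nesterov-Todd [12, 13]. He replaced the vector of products by the *target map* of a *square-root field*, and he proved that the target map of a *regular* field is a diffeomorphism onto the interior of a cone ([4], Theorem 5.3). In the present article we give a simpler proof of that theorem (see Theorem 4.1).

The proof in [4] has several stages. Norm estimates for the target map and for the operators of the field (Theorem 3.3 there) are derived from self-concordance and from the classification of square-root fields. These estimates are used to extract a convergent sequence of operators, which controls the target map near the boundary (Lemma 5.1). Surjectivity and injectivity are then obtained from two separate connectedness arguments, the second of which starts from the existence and uniqueness of the central path (Proposition 3.5). The subject is continued in [5], which we have not been able to consult. Our comparisons refer to [4].

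Related interior-point maps were studied through the theory of local homeomorphisms by Monteiro-Pang [9, 10], Monteiro-Zanjácomo [11] and Yoshise [14]. Chua [2] obtained a different target map from weighted barriers. The topological step of our proof belongs to the first of these traditions. It is the classical argument that a proper local homeomorphism has a locally constant number of preimages (see Milnor [8], §1, and Ambrosetti-Prodi [1], Chapter 3), and we include it in full. The idea of fixing this number at a central target is taken from [4]. Our contribution is the route to properness, on which the operator field is eliminated before any estimate is made.

Let $E$ be a real vector space of dimension $n$, with dual $E^\sharp$ and pairing $\langle\cdot;\cdot\rangle$. Let $K\subset E$ be a closed, convex, pointed cone with non-empty interior $K^\circ$, and let
$$K^\sharp:=\{s\in E^\sharp:\langle x;s\rangle\ge0\ \ \forall\,x\in K\}.$$
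Fix a subspace $L\subset E$ with annihilator $L^\perp\subset E^\sharp$, and points $x_0\in K^\circ$, $s_0\in K^{\sharp\circ}$. We consider the problems
$$
\begin{array}{ll}
\text{(P)}\quad\inf\ \langle x;s_0\rangle &\qquad \text{(D)}\quad\inf\ \langle x_0;s\rangle\\
\qquad x\in(x_0+L)\cap K &\qquad\qquad s\in(s_0+L^\perp)\cap K^\sharp .
\end{array}
$$
Their strictly feasible domain
$$\mathcal F^\circ:=\big((x_0+L)\cap K^\circ\big)\times\big((s_0+L^\perp)\cap K^{\sharp\circ}\big)$$
contains $(x_0,s_0)$ and is open in an affine space of dimension $n$. Derivatives on $\mathcal F^\circ$ are taken in this affine space. In [4] the same domain is translated by $-(x_0,s_0)$, which affects nothing below.

The idea of the proof is visible in linear programming, where the barrier is $F(x)=-\sum\ln x_i$. The condition $t^{-1}\le x_is_i\le t$ for all $i$ can be rewritten as
$$-t^{-1}F'(x)\le s\le-tF'(x),$$
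and the scaling matrix $\mathrm{Diag}(x)$ no longer appears. In Section 3 we show that the same rewriting works for every congruent square-root field, and that the resulting inequalities define a compact set. Section 4 completes the proof. Section 5 contains supplementary remarks, which the proof does not use.

## 2 Prerequisite definitions and additional notation

For $a,b\in E^\sharp$ we write $a\preceq b$ if $b-a\in K^\sharp$. Such an inequality is preserved when both sides are paired with an element of $K$.

Endow $E$ and $E^\sharp$ with mutually dual norms. Choose $\varepsilon>0$ so that the closed $\varepsilon$-balls around $x_0$ and $s_0$ lie in $K$ and $K^\sharp$ respectively. Pairing with the points of these balls gives
$$\langle x;s_0\rangle\ge\varepsilon\|x\|,\qquad\langle x_0;s\rangle\ge\varepsilon\|s\|\qquad\forall\,x\in K,\ s\in K^\sharp.\tag{2.1}$$
Moreover, by the definition of $L^\perp$,
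$$\langle x-\tilde x;s-\tilde s\rangle=0\qquad\forall\,(x,s),(\tilde x,\tilde s)\in\mathcal F^\circ.\tag{2.2}$$

We recall the next two definitions in full so that our hypotheses can be compared with those of [4], although only a part of each will be used.

**Definition 2.1 (Nesterov-Todd).** A self-concordant functional $F\in\mathcal C^3(K^\circ,\mathbb R)$ is a *$\nu$-self-scaled barrier* for $K$ if the following hold for all $x,w\in K^\circ$ and $\tau>0$:

i) $F''(x)$ is positive definite, and $F(x_k)\to\infty$ whenever $(x_k)\subset K^\circ$ converges to a point of $\partial K$,

ii) $F(\tau x)=F(x)-\nu\ln\tau$,

iii) $F''(w)x\in K^{\sharp\circ}$,

iv) $F_\sharp(F''(w)x)=F(x)-2F(w)-\nu$, where $F_\sharp(s):=\sup\{-\langle y;s\rangle-F(y):y\in K^\circ\}$.

Let us abbreviate $g(x):=-F'(x)$. Differentiating ii) at $\tau=1$ gives $\langle x;g(x)\rangle=\nu$, and differentiating this identity in $x$ gives $g(x)=F''(x)x$. In view of iii) we therefore have
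$$\langle x;g(x)\rangle=\nu,\qquad g(x)\in K^{\sharp\circ}\qquad\forall\,x\in K^\circ.\tag{2.3}$$

**Definition 2.2 (Hauser).** Let $F$ be a $\nu$-self-scaled barrier for $K$, let $V$ be a Euclidean space of dimension $n$, and let $e_V\in V$ have norm $\nu^{1/2}$. A *square-root field* is a pair of families of linear isomorphisms $X(x,s):E^\sharp\to V$ and $S(x,s):E\to V$, of class at least $\mathcal C^1$ in $(x,s)\in K^\circ\times K^{\sharp\circ}$, such that
$$X^*X=F''(x)^{-1},\qquad S^*S=F_\sharp''(s)^{-1},\qquad S=X\circ F''(w),$$
$$X[-F'(x)]=S[-F_\sharp'(s)]=e_V.$$
Here $w\in K^\circ$ is the scaling point, determined by $F''(w)x=s$. The field is *congruent* if the cone $K_V:=X(x,s)K^\sharp$ does not depend on $(x,s)$. Its *target map* is the $\mathcal C^1$ map
$$\gamma:\mathcal F^\circ\to V,\qquad(x,s)\mapsto X(x,s)s.$$
The field is *regular* for (P) and (D) if it is congruent and $\gamma'(z)$ is non-singular at every $z\in\mathcal F^\circ$.

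From now on $(X,S)$ is a congruent square-root field. The only identities we need from Definition 2.2 are
$$X(x,s)K^\sharp=K_V,\qquad X(x,s)g(x)=e_V.\tag{2.4}$$
Since $X(x,s)$ is an isomorphism, $K_V$ is a closed convex cone with interior $K_V^\circ=X(x,s)K^{\sharp\circ}$. In particular, $e_V\in K_V^\circ$ and $\gamma(\mathcal F^\circ)\subset K_V^\circ$. We also use $\preceq$ for the order that $K_V$ defines on $V$.

## 3 Target maps and order intervals

For $t\ge1$ let
$$
\begin{aligned}
I_t&:=\{v\in V:\ t^{-1}e_V\preceq v\preceq t\,e_V\},\\
\mathcal N_t&:=\{(x,s)\in\mathcal F^\circ:\ t^{-1}g(x)\preceq s\preceq t\,g(x)\}.
\end{aligned}
$$
By (2.4), $X(x,s)$ is an order isomorphism that sends $g(x)$ to $e_V$ and $s$ to $\gamma(x,s)$. Hence
$$\gamma^{-1}(I_t)=\mathcal N_t,\tag{3.1}$$
and the right-hand side does not involve the field.

The sets $\mathcal N_t$ are variants of the familiar $\infty$-norm neighborhoods of the central path (compare [13]). The first estimate in the next proof is the standard one for level sets of the duality gap.

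**Lemma 3.1.** *For every $t\ge1$ the set $\mathcal N_t$ is compact.*

*Proof.* Let $(x,s)\in\mathcal N_t$. Pairing $s\preceq t\,g(x)$ with $x$ gives $\langle x;s\rangle\le t\nu$. By (2.2),
$$\langle x;s_0\rangle+\langle x_0;s\rangle=\langle x;s\rangle+\langle x_0;s_0\rangle\le t\nu+\langle x_0;s_0\rangle=:c,\tag{3.2}$$
so (2.1) shows that $\mathcal N_t$ is bounded. Pairing $g(x)\preceq ts$ with $x_0$ gives $\langle x_0;g(x)\rangle\le t\langle x_0;s\rangle\le tc$. By convexity of $F$,
$$F(x)\le F(x_0)+\langle x_0-x;g(x)\rangle\le F(x_0)+tc-\nu.\tag{3.3}$$

Now let $(\bar x,\bar s)$ be the limit of a sequence in $\mathcal N_t$. Since $F$ tends to infinity at $\partial K$, (3.3) forces $\bar x\in K^\circ$. Thus $g$ is continuous at $\bar x$, and the two order inequalities pass to the limit, as do the affine constraints. Finally, $\bar s\in t^{-1}g(\bar x)+K^\sharp\subset K^{\sharp\circ}$ by (2.3). Hence $(\bar x,\bar s)\in\mathcal N_t$. □

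## 4 Weighted analytic centers

**Theorem 4.1 (Hauser [4], Theorem 5.3).** *Let $F\in\mathcal C^3(K^\circ,\mathbb R)$ be a $\nu$-self-scaled barrier, and let $(X,S)$ be a square-root field for $F$ that is regular for the strictly feasible problems* (P) *and* (D)*. Then its target map is a diffeomorphism of $\mathcal F^\circ$ onto $K_V^\circ$.*

*Proof.* By the inverse function theorem $\gamma$ is a local diffeomorphism. It therefore suffices to show that $m(v):=\#\gamma^{-1}(v)$ equals $1$ for all $v\in K_V^\circ$.

We first show that $m$ is locally constant. Fix $v\in K_V^\circ$. For large $t$ both $v-t^{-1}e_V$ and $e_V-t^{-1}v$ lie in $K_V^\circ$, so we can fix $t$ with $v\in I_t^\circ$. By (3.1) and Lemma 3.1, the fiber $\gamma^{-1}(v)$ is a closed subset of the compact set $\mathcal N_t$. It is also discrete, so it consists of finitely many points $z_1,\dots,z_k$, where $k=0$ is allowed. Choose pairwise disjoint open neighborhoods $U_i\subset\mathcal F^\circ$ of the $z_i$ on each of which $\gamma$ is injective, and put
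$$W:=\Big(I_t^\circ\cap\bigcap_{i=1}^k\gamma(U_i)\Big)\setminus\gamma\Big(\mathcal N_t\setminus\bigcup_{i=1}^kU_i\Big).$$
This set contains $v$. It is open, because it is obtained by removing a compact set from an open one. Every point of $W$ has exactly one preimage in each $U_i$, and it has no others because all of its preimages lie in $\mathcal N_t$. Thus $m\equiv k$ on $W$.

Since $K_V^\circ$ is convex, $m$ is constant on $K_V^\circ$. The constant is at least $1$, because $\gamma(x_0,s_0)\in K_V^\circ$. To see that it is at most $1$, let $(x,s)$ and $(\tilde x,\tilde s)$ be preimages of $e_V$. Then $s=-F'(x)$ and $\tilde s=-F'(\tilde x)$ by (2.4), and (2.2) becomes
$$\langle x-\tilde x;F'(x)-F'(\tilde x)\rangle=0.\tag{4.1}$$
As $F$ is strictly convex, this implies $x=\tilde x$ and hence $s=\tilde s$. □

Each weight $v\in K_V^\circ$ therefore determines exactly one pair $(x,s)=\gamma^{-1}(v)$ of *weighted analytic centers*. If $X$ is of class $\mathcal C^r$ with $r\ge1$, then so is $\gamma^{-1}$, again by the inverse function theorem.

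## 5 Some remarks concerning the hypotheses

The proof used the barrier only through Definition 2.1 i) and (2.3). It used the field only through (2.4), the non-singularity of $\gamma'$, and the fact that $X$ is a $\mathcal C^1$ family of isomorphisms on $\mathcal F^\circ$. Theorem 4.1 therefore holds for any $\mathcal C^2$ functional and any operator field with these properties. Self-concordance, the dual barrier, the scaling point, the field $S$ and the inner product on $V$ play no part in it.

Section 3 does not use the non-singularity of $\gamma'$ either. With two standard results, this shows that the *existence* of weighted centers requires congruence only.

The first result is the existence of the central path: for strictly feasible (P) and (D) there is a point $z_1=(x_1,s_1)\in\mathcal F^\circ$ with $s_1=-F'(x_1)$ (see [13]).

The second concerns the Brouwer degree (see [3], Chapter 1). Let $\Omega\subset\mathbb R^n$ be bounded and open, and let $f$ be a $\mathcal C^1$ map from a neighborhood of $\bar\Omega$ to $\mathbb R^n$. Then $v\mapsto\deg(f,\Omega,v)$ is constant on connected subsets of $\mathbb R^n\setminus f(\partial\Omega)$. At a regular value $v\notin f(\partial\Omega)$ it equals the sum of the signs of $\det f'$ over the preimages of $v$ in $\Omega$. In particular, it vanishes if there are none.

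**Proposition 5.1.** *Let* (P) *and* (D) *be strictly feasible, and let $(X,S)$ be a congruent square-root field for a self-scaled barrier $F$. Then $\gamma(\mathcal F^\circ)=K_V^\circ$, whether or not the field is regular.*

*Proof.* By the argument at (4.1), $z_1$ is the only preimage of $e_V$. By (2.4),
$$\gamma(x,s)-e_V=X(x,s)\big[s+F'(x)\big].$$
The bracket vanishes at $z_1$, so that
$$\gamma'(z_1)(d_x,d_s)=X(z_1)\big[d_s+F''(x_1)d_x\big]\qquad\forall\,(d_x,d_s)\in L\times L^\perp.$$
If the last bracket is zero, then pairing it with $d_x$ gives $\langle d_x;F''(x_1)d_x\rangle=0$, whence $d_x=0$ and $d_s=0$. Thus $\gamma'(z_1)$ is non-singular.

Given $v\in K_V^\circ$, choose $t$ such that $I_t^\circ$ contains both $v$ and $e_V$, and let $\Omega:=\gamma^{-1}(I_t^\circ)$. This set is open, and its closure lies in the compact set $\mathcal N_t\subset\mathcal F^\circ$. Since $\partial\Omega$ is disjoint from $\Omega$, its image avoids the convex set $I_t^\circ$. In any affine coordinates we therefore have
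$$\deg(\gamma,\Omega,v)=\deg(\gamma,\Omega,e_V)=\pm1,$$
and so $v$ has a preimage. □
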